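# Risk-aware Q-Learning at the Model-Based Rate for General Minimax Risk Measures

Claude

*Autonomous unpublished manuscript*

Abstract— **We study discounted Markov decision processes whose one-step risk is the value of a stochastic convex-concave problem, the setting of the risk-aware Q-learning theorem of Huang and Haskell. We give an asynchronous model-free algorithm that, for a fixed risk measure, stores logarithmically many numbers per state-action pair and reproduces the model-based plug-in estimate up to a higher-order error. It needs no smoothness, strong convexity or uniqueness of saddle points, and it allows every discount factor. Its finite-time bound has the optimal order in the accuracy and the horizon. A lower bound valid for all estimators shows that the leading constant is asymptotically sharp. We apply the result to several families of risk measures.**

## I. Introduction

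In inventory, energy and financial systems, a rare bad outcome can matter more than average performance. The transition law of such a system is usually unknown, and a table of estimated transition probabilities may be too large to keep. We ask how many additional observations a risk-aware controller needs if it does without that table.

We show that, to first order, it needs none. Our starting point is the risk-aware Q-learning (RaQL) algorithm of Huang and Haskell [1], which estimates a minimax risk measure in an inner loop and updates Q-values in an outer loop. We keep this structure and redesign both loops. Suppose that costs lie in $[0,1]$, the discount factor is $\gamma$, the loss function is $L$-Lipschitz in the cost-to-go, and each pair in the state-action set $\mathbb K$ is visited at rate at least $\mu$. The new algorithm reaches accuracy $\varepsilon$ with probability $1-\delta$ after

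$$
(1+o(1))\,\frac{\gamma^2L^2\ln(2|\mathbb K|/\delta)}{2\mu(1-\gamma)^4\varepsilon^2}
$$

observations as $\varepsilon\to0$, and we bound the remainder explicitly. For $L\ge 2$, no estimator improves the constant $1/2$ over this class as $|\mathbb K|/\delta\to\infty$.

The axioms for risk measures go back to [2]. Conditional value-at-risk (CVaR) is written as a minimization problem in [3], and optimized certainty equivalents (OCE) are treated in the same way in [4]. The minimax form used in [1] contains these measures, absolute semi-deviation, and maxima of CVaR mixtures. Dynamic programming for nested risk measures is developed in [5].

Q-learning [6] is well understood in the risk-neutral case. In [7], [8], recentering the updates at a reference value function gives nearly optimal worst-case rates. Instance-dependent optimality is studied in [9] and asymptotic efficiency in [10]. In [11], a single-pass method matches empirical risk minimization for smooth, strongly convex losses.

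Risk-aware learning is less complete. Write $H=1/(1-\gamma)$. Theorem 1 of [1] asks for order $\varepsilon^{-2/k}$ outer iterations, with $k\in(1/2,1)$, each containing an inner loop. It assumes Lipschitz expected subgradients, and its factor $\beta(T)$ is positive only if $\gamma L<1$. The journal version [12] gives the rate $(\ln(1/\delta\varepsilon)/\varepsilon^2)^{1/k}+(\ln(1/\varepsilon))^{1/(1-k)}$ and uses a stability modulus for the saddle points. Running the method of [13] on fresh data at every step of value iteration gives order $H^5/\varepsilon^2$ samples per pair, up to logarithms.

The sharper results that we know concern particular risk measures. Model-based methods with a simulator use $\tilde O(L^2H^4/\varepsilon^2)$ samples per pair for CVaR [14] and for OCE value estimation [15], and entropic risk is treated in [16]. Model-free rates are available for related robust problems: Kullback–Leibler uncertainty with a simulator [17], penalized divergences under strong convexity [18], and total variation uncertainty [19]. Our bound holds for the whole minimax class, with asynchronous data and no transition table. Moreover, Theorem 2 transfers any guarantee for plug-in Q-values to the model-free algorithm, at an additive cost of order $\varepsilon^{-4/3}$ up to logarithms.

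The obstacle to recentering is that a small change in the value function can move a saddle point across its whole domain. Our main observation is that, on the nearly optimal set, the sampled loss is close in mean absolute value to a random *bi-affine* function. Finitely many running averages therefore capture the dominant sampling error at all relevant saddle points. For pure minimization, the related fact that a nonnegative Bregman remainder has small variance is used in [20]. We also use barycentric spanners [21], accuracy certificates for the ellipsoid method [22], and the description-length argument for adaptive data reuse [23].

## II. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm and $Ph=\sum_xP(x)h(x)$. The notation $O(\cdot)$ hides only universal constants, and $\tilde O(\cdot)$ also hides logarithms.

### A. Risk measure

Let $\mathcal Z\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ be compact and convex. By passing to affine hulls and replacing a singleton with a dummy interval, we may assume that both have nonempty interior and that $p,q\ge1$. Put $d=p+q$.

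Let $G:\mathcal Z\times\mathcal Y\times[0,V_{\max}]\to\mathbb R$ be continuous, convex in $z$ and concave in $y$. The *minimax risk* of a random cost $U\in[0,V_{\max}]$ is

$$
\rho(U)=\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}\mathbb E\,G(z,y,U).\tag{1}
$$

A saddle point exists by the minimax theorem. We do not require $\rho$ to be convex. One refinement of our bound applies when $\rho$ also has the form

$$
\rho(U)=\sup_{g\in\mathfrak G}\Big\{\int_0^{V_{\max}}g(\mathbb P(U>u))\,du-\mathrm{pen}(g)\Big\},\tag{2}
$$

where each $g:[0,1]\to[0,1]$ in $\mathfrak G$ is concave, nondecreasing and $L$-Lipschitz, with $g(0)=0$.

### B. Risk-aware MDPs

The state space $\mathcal S$ and the set $\mathbb K$ of feasible pairs $\kappa=(s,a)$ are finite. Pair $\kappa$ has cost $c(\kappa)\in[0,C_{\max}]$ and unknown transition law $P_\kappa$. Let $\gamma\in(0,1)$, $V_{\max}=HC_{\max}$ and $\mathcal V=[0,V_{\max}]^{\mathcal S}$. For $v\in\mathcal V$, write $\rho_P(v)$ for the risk of $v(X)$ when $X\sim P$. The optimal Q-values solve

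$$
Q^*(\kappa)=c(\kappa)+\gamma\rho_{P_\kappa}(v^*),\qquad v^*(s)=\min_aQ^*(s,a).\tag{3}
$$

The *plug-in estimate* $\hat Q$ solves (3) with empirical laws $\hat P_\kappa$ in place of $P_\kappa$. Under Assumption 1 below, both Bellman operators are $\gamma$-contractions of $[0,V_{\max}]^{\mathbb K}$. Hence

$$
\|\hat Q-Q^*\|\le\gamma H\max_\kappa|\rho_{\hat P_\kappa}(v^*)-\rho_{P_\kappa}(v^*)|.\tag{4}
$$

At time $t$ we observe a pair $\kappa_t$ and a successor $X_t$. Given the history $\mathcal F_{t-1}$ and $\kappa_t$, the successor has law $P_{\kappa_t}$. The choice of $\kappa_t$ may depend on the entire history.

## III. The Anchored Risk-aware Q-learning Algorithm

*Assumption 1:*

(i) (Lipschitz loss) $|G(z,y,u)-G(z,y,u')|\le L|u-u'|$, where $L\ge1$.

(ii) (Boundedness) For some $B\ge LV_{\max}$ we have $|G|\le B$. At every point, a subgradient $\nabla_zG$ and a supergradient $\nabla_yG$ are available with $|\langle\nabla_zG,z'-z''\rangle|\le B$ and $|\langle\nabla_yG,y'-y''\rangle|\le B$ for all $z',z''\in\mathcal Z$ and $y',y''\in\mathcal Y$.

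(iii) (Risk measure) For every law $P$ on $\mathcal S$ and all $v,v'\in\mathcal V$, we have $0\le\rho_P(v)\le V_{\max}$ and $|\rho_P(v)-\rho_P(v')|\le\|v-v'\|$.

(iv) (Exploration) There are $\mu>0$ and an integer $\tau\ge1$ such that, for all $t$ and $\kappa$,

$$
\mathbb E\Big[\sum_{i=1}^{\tau}1\{\kappa_{t+i}=\kappa\}\,\Big|\,\mathcal F_t\Big]\ge\tau\mu.
$$

Parts (i) and (ii) follow from the Lipschitz and bounded-subgradient conditions of [1]. Part (iii) holds for every normalized, monotone and translation-equivariant risk measure. Part (iv) with $\tau=1$ is the exploration condition of [1]. It also holds for a single trajectory of an irreducible state-action chain, for any $\mu$ below the smallest stationary probability and a large enough $\tau$.

The algorithm reads the observations in *blocks*. A block with *quota* $m$ lasts until every pair has been visited $m$ times. The first $m$ successors of each pair are used to update running averages, and no successor is stored.

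**Algorithm 1** Anchored RaQL

> **Input:** accuracy $\zeta\in(0,C_{\max}]$, confidence $\delta\in(0,1)$, sample size $n$.
>
> Set $\bar Q=0$, $\Delta=V_{\max}$ and $\Delta_*=C_{\max}^{1/3}\zeta^{2/3}$.
>
> **While** $\Delta>\Delta_*$: set $\bar Q\leftarrow\mathrm{Epoch}(\bar Q,\Delta,\Delta/4,n_0(\Delta,\Delta/4))$, then $\Delta\leftarrow\Delta/2$.
>
> **Return** $\mathrm{Epoch}(\bar Q,\Delta_*,\zeta,n)$.
>
> **Epoch**$(\bar Q,\Delta,\zeta',n')$, run for all pairs in parallel:
>
> Step 1. Find anchors for the nearly optimal sets at $\bar v(s)=\min_a\bar Q(s,a)$.
>
> Step 2. Record the average losses at the anchors over one block with quota $n'$.
>
> Step 3. Update the Q-values, using the record as a control variate.

Put $\iota=\ln(2d|\mathbb K|B/(\zeta\delta))$. With a sufficiently large universal constant $C$, an epoch uses the parameters

$$
r=12L\Delta,\qquad \eta=\frac{\zeta'}{2H},\qquad K=\Big\lceil H\ln\frac{3\Delta}{\zeta'}\Big\rceil,
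$$

$$
m_1=\Big\lceil\frac{CB^2\iota}{\Delta^2}\Big\rceil,\qquad
m_2=\Big\lceil\frac{Cd^5Br\iota}{\eta^2}\Big\rceil,\qquad
n_0(\Delta,\zeta')=dm_2+\Big\lceil\frac{CH^2B^2\iota}{\Delta^2}\Big\rceil.
$$

We describe the inner loop and the three steps for one pair, suppressing $\kappa$. Ties are broken by fixed rules.

**Inner loop:** The inputs are numbers $0<\sigma\le M$ and a product $\mathcal W$ of two compact convex sets. We use coordinates in which $\mathcal W$ contains the product of the two standard simplices and lies in $[-8,8]^d$. Run $J=\lceil3d^2\ln(32d^2M/\sigma)\rceil$ central-cut ellipsoid steps, starting from the ball of radius $8\sqrt d$ about the origin. At a center outside $\mathcal W$, cut with a separating hyperplane.

At the $l$-th center $(z^l,y^l)$ that lies in $\mathcal W$, read a new block. Its empirical law $P^l$ defines a convex-concave function $F_l$, specified below. Form

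$$
a_l(z)=F_l(z^l,y^l)+\langle\nabla_zF_l(z^l,y^l),z-z^l\rangle,
$$

$$
b_l(y)=F_l(z^l,y^l)+\langle\nabla_yF_l(z^l,y^l),y-y^l\rangle.
$$

Keep the half-space $\{b_l(y)\ge a_l(z)\}$, or stop if $b_l(y)-a_l(z)$ vanishes identically. At the end, choose convex weights $\xi_l$ that minimize $\max_{\mathcal W}\sum_l\xi_l(b_l(y)-a_l(z))$. Return the value $\hat a=\min_z\sum_l\xi_la_l(z)$, minimized over the first factor of $\mathcal W$, and the point $\bar z=\sum_l\xi_lz^l$.

**Step 1:** Fix in advance simplices of maximal volume in $\mathcal Z$ and $\mathcal Y$. Let $z_0^\circ,\dots,z_p^\circ$ be the vertices of the first. Barycentric coordinates are signed ratios of volumes, so those of these simplices lie in $[-1,1]$ on $\mathcal Z$ and $\mathcal Y$. They serve as coordinates for $\mathcal W=\mathcal Z\times\mathcal Y$. Put $\lambda=r/(12B)\le1$. All inner loops in this step use quota $m_1$, $\sigma=r/3$ and $M=2B+2r\lambda^{-d}$.

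Run the inner loop with $F_l(z,y)=P^lG(z,y,\bar v)$, and let $\tilde\rho$ and $\bar z$ be its outputs. Initialize the *anchors* at $z_i=(1-\lambda)\bar z+\lambda z_i^\circ$. Let $\alpha_0,\dots,\alpha_p$ denote barycentric coordinates with respect to the current anchors.

A *sweep* runs the inner loop, for each $i$ and each sign, with

$$
F_l(z,y)=P^lG(z,y,\bar v)+r\,(8\mp\alpha_i(z))_+.
$$

If a run returns $\hat a\le\tilde\rho+3r$ and $|\alpha_i(\bar z)|\ge2$, replace $z_i$ by $\bar z$ and begin a new sweep. Stop after a sweep with no replacement.

Apply the same procedure to $-G$, with the variables exchanged, to get anchors $y_0,\dots,y_q$ with barycentric coordinates $\beta_0,\dots,\beta_q$. Define

$$
\mathcal Z'=\{z\in\mathcal Z:\max_i|\alpha_i(z)|\le8\},\qquad
\mathcal Y'=\{y\in\mathcal Y:\max_j|\beta_j(y)|\le8\},
$$

and the bi-affine interpolant

$$
I(z,y,x)=\sum_{i,j}\alpha_i(z)\beta_j(y)\,G(z_i,y_j,\bar v(x)).
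$$

**Step 2:** Read one block with quota $n'$, and let $\hat P$ be its empirical law. Compute the averages $\hat PG(z_i,y_j,\bar v)$ and round each to the nearest multiple of $\eta/(256d^2)$. Keep only the rounded table $A=(A_{ij})$.

**Step 3:** Set $Q_0=\bar Q$. For $k=0,\dots,K-1$, put $v_k(s)=\min_aQ_k(s,a)$. Run the inner loop on $\mathcal Z'\times\mathcal Y'$, in anchor coordinates, with quota $m_2$, $\sigma=\eta/2$, $M=400d^2B$ and

$$
F_l(z,y)=P^l\big[G(z,y,v_k)-I(z,y,\cdot)\big]+\sum_{i,j}\alpha_i(z)\beta_j(y)A_{ij}.\tag{5}
$$

This function is convex-concave because the correction is bi-affine. Let $Q_{k+1}(\kappa)$ be the projection of $c(\kappa)+\gamma\hat a$ onto $[0,V_{\max}]$. The epoch returns $Q_K$.

Each inner loop, and Step 1 as a whole, is allotted its worst-case number of blocks (see Lemma 3). A pair that finishes early ignores the remaining ones. The sequence of quotas is thus deterministic.

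We work in real arithmetic and measure memory by the numbers kept between observations. An observation requires $O(d^2)$ evaluations of $G$ and one evaluation of its subgradients. The deterministic convex programs solved between blocks involve only the stored cuts and the known domains.

*Theorem 1: (Convergence Rate)* Let Assumption 1 hold. For $\varepsilon\in(0,C_{\max}]$, $\delta\in(0,1)$ and $\omega\in(0,1]$, put $\Lambda=\ln(2d|\mathbb K|B/(\omega\varepsilon\delta))$ and

$$
n_*=\frac{\gamma^2L^2V_{\max}^2\ln(2|\mathbb K|/\delta)}{2(1-\gamma)^2\varepsilon^2},\qquad
E=\frac{d^7B^2H^2\Lambda^3}{C_{\max}^{2/3}(\omega\varepsilon)^{4/3}}+\frac{\tau d^5H\Lambda^4}{\omega}.
$$

(a) The inputs of Algorithm 1 can be chosen, without knowing $P$, $\mu$ or $\tau$, so that with probability at least $1-\delta$ it stops within

$$
T=\frac{(1+\omega)n_*+O(E)}{\mu}
$$

observations and returns $Q$ with $\|Q-Q^*\|\le\varepsilon$. It stores $O(d^4\Lambda)$ numbers per pair.

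(b) If $\rho$ also has the form (2), then $n_*$ can be replaced by $O\big(LV_{\max}^2H^2\ln(2|\mathbb K|/\delta)/\varepsilon^2\big)$.

For the Euclidean norm used in [1], replace $\varepsilon$ by $\varepsilon/\sqrt{|\mathbb K|}$. Theorem 1 rests on the following comparison, which holds for each individual MDP.

*Theorem 2: (Agreement with the Plug-in Estimate)* Let Assumption 1 hold. There is a universal constant $C'$ such that, with

$$
N_0=\frac{C'd^7B^2H^2\iota^3}{C_{\max}^{2/3}\zeta^{4/3}},
$$

the following holds for every integer $n\ge N_0$. Let $\hat Q_n$ be the plug-in estimate formed from the $n$ successors per pair in Step 2 of the last epoch. The output $Q$ of Algorithm 1 satisfies

$$
\mathbb P(\|Q-\hat Q_n\|\le\zeta)\ge1-\delta.
$$

The quotas of all other blocks sum to at most $N_0$. There are $O(d^5H\iota^3)$ blocks, and the algorithm stores $O(d^4\iota)$ numbers per pair.

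We need five lemmas. The first deals with asynchronous sampling.

*Lemma 1:* The successors used in all the blocks are mutually independent, and those of pair $\kappa$ have law $P_\kappa$. For $\omega\in(0,1]$ and $\delta_0\le1/e$, a block with quota $m$ lasts at most

$$
\mu^{-1}\big[(1+\omega)m+3\tau\omega^{-1}\ln(1/\delta_0)\big]
$$

observations, with probability at least $1-|\mathbb K|\delta_0$.

*Proof:* Split the time after the start of the block into windows of length $\tau$. Let $Y_i\in[0,1]$ be the fraction of window $i$ spent at $\kappa$. Assumption 1 (iv) and convexity give $\mathbb E[e^{-\omega Y_i}\mid\text{past}]\le\exp(-\mu(1-e^{-\omega}))$. Since $1-e^{-\omega}\ge\omega/(1+\omega)$,

$$
\mathbb P\Big(\tau\sum_{i\le N}Y_i<m\Big)\le\exp\Big(\frac{\omega m}{\tau}-\frac{N\mu\omega}{1+\omega}\Big).
$$

Take the least $N$ for which the right side is at most $\delta_0$, and sum over $\kappa$. This gives the duration bound and shows that every block ends almost surely.

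Call a triple (block, pair, position within the quota) a slot. For each slot $o$, with pair $\kappa_o$, fix a state $x_o$ with $P_{\kappa_o}(x_o)>0$. Let $X_{[o]}$ be the successor that fills $o$. The slot filled at time $t$, if any, is determined by $\mathcal F_{t-1}$ and $\kappa_t$. Hence

$$
\prod_{o\text{ filled by time }t}\frac{1\{X_{[o]}=x_o\}}{P_{\kappa_o}(x_o)}
$$

is a bounded martingale with mean one. Letting $t\to\infty$ gives the product law. ■

The next lemma is a form of the certificate property of [22].

*Lemma 2:* Suppose $|b_l(y)-a_l(z)|\le M$ on $\mathcal W$ for every $l$. Then, for all $(z,y)\in\mathcal W$,

$$
\sum_l\xi_lF_l(z^l,y)-\sigma\le\hat a\le\sum_l\xi_lF_l(z,y^l).\tag{6}
$$

If, in addition, every $F_l$ is uniformly within $\sigma$ of a continuous convex-concave function $F$ with saddle value $F^*$, then $|\hat a-F^*|\le2\sigma$ and $\max_yF(\bar z,y)\le F^*+3\sigma$.

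*Proof:* Put $g_l(z,y)=b_l(y)-a_l(z)$. The first center lies in $\mathcal W$, so there is at least one such function. Suppose some $w\in\mathcal W$ has $g_l(w)>\sigma$ for all $l$. Then the loop did not stop early. With $t=\sigma/(2M)$, every $g_l$ is nonnegative on $(1-t)w+t\mathcal W$, so this set lies in the last ellipsoid. Its volume is at least $t^d/(p!\,q!)\ge(t/d)^d$.

A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$. The last ellipsoid thus has volume at most $(16\sqrt d)^de^{-J/(2d+2)}<(t/d)^d$, a contradiction.

Therefore $\max_{\mathcal W}\min_lg_l\le\sigma$, and the minimax theorem gives $\max_y\sum_l\xi_lb_l(y)\le\hat a+\sigma$. Now (6) follows from $a_l(z)\le F_l(z,y^l)$ and $b_l(y)\ge F_l(z^l,y)$.

Under the additional hypothesis, (6) and Jensen's inequality give $F^*\le\max_yF(\bar z,y)\le\hat a+2\sigma$. Taking a minimax $z$ for $F$ in (6) gives $\hat a\le F^*+\sigma$. ■

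For the next three lemmas, fix a pair with transition law $P$ and a reference $\bar v\in\mathcal V$. Write $f(z,y)=PG(z,y,\bar v)$ and $\bar\rho=\rho_P(\bar v)$. Define the convex sets

$$
\mathcal Z(u)=\{z:\max_yf(z,y)\le\bar\rho+u\},\qquad
\mathcal Y(u)=\{y:\min_zf(z,y)\ge\bar\rho-u\}.
$$

*Lemma 3:* Step 1 always ends within $O(d^5\iota^2)$ blocks. If $\sup_{z,y}|P^lG(z,y,\bar v)-f(z,y)|\le r/3$ for each of them, then

$$
z_i\in\mathcal Z(6r),\quad y_j\in\mathcal Y(6r),\quad
\mathcal Z(r)\subset\mathcal Z',\quad\mathcal Y(r)\subset\mathcal Y'.\tag{7}
$$

*Proof:* By symmetry it suffices to treat $\mathcal Z$. The initial simplex has $\lambda^p$ times the maximal volume. A replacement multiplies its volume by $|\alpha_i(\bar z)|\ge2$. So there are at most $p\log_2(1/\lambda)$ replacements, and $|\alpha_i|\le\lambda^{-p}$ on $\mathcal Z$ at all times. The latter bound shows that $M$ satisfies the hypothesis of Lemma 2. Since $\Delta\ge\Delta_*\ge\zeta$, we have $\ln(1/\lambda)\le\iota$. There are thus $O(d^2\iota)$ inner loops, each with $J=O(d^3\iota)$.

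Let $\varphi(z)=\max_yf(z,y)\ge\bar\rho$. Under the stated hypothesis, Lemma 2 shows that each run returns a value and a point that are accurate to $r$ for the corresponding problem with $P$ in place of $P^l$. In particular, $|\tilde\rho-\bar\rho|\le r$, and the initial anchors satisfy $\varphi(z_i)\le\bar\rho+r+2B\lambda\le\bar\rho+2r$.

If a run in a sweep returns $\hat a\le\tilde\rho+3r$, its true penalized value is at most $\bar\rho+5r$. Hence

$$
\varphi(\bar z)+r\,(8\mp\alpha_i(\bar z))_+\le\bar\rho+6r.
$$

It follows that $\bar z\in\mathcal Z(6r)$ and $|\alpha_i(\bar z)|\ge2$. A replacement then occurs, and the anchors stay in $\mathcal Z(6r)$.

If some $z\in\mathcal Z(r)$ had $\pm\alpha_i(z)\ge8$ in the last sweep, the corresponding penalized value would be at most $\bar\rho+r$. That run would return $\hat a\le\bar\rho+2r\le\tilde\rho+3r$ and cause a replacement, which is impossible. ■

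The following lemma is the central estimate.

*Lemma 4:* Suppose (7) holds. For $(z,y)\in\mathcal Z'\times\mathcal Y(r)$,

$$
P|G(z,y,\bar v)-I(z,y,\cdot)|\le f(z,y)-\bar\rho+2048d^2r.
$$

For $(z,y)\in\mathcal Z(r)\times\mathcal Y'$, the same bound holds with $\bar\rho-f(z,y)$ in place of $f(z,y)-\bar\rho$.

*Proof:* Let $h(z,x)$ be convex in $z$, and put $h^\circ(z,x)=h(z,x)-\sum_i\alpha_i(z)h(z_i,x)$. This function is convex and vanishes at the anchors. It is therefore nonpositive at their centroid $z_c$. For $z\in\mathcal Z'$ and $t=1/(8(p+1))$,

$$
z_c=tz+\sum_i\Big(\frac1{p+1}-t\alpha_i(z)\Big)z_i
$$

is a convex combination. Since $p+1\le d$, we get $h^\circ(z,x)\ge8d\,h^\circ(z_c,x)$, and so

$$
|h^\circ(z,x)|\le h^\circ(z,x)-16d\,h^\circ(z_c,x).
$$

Suppose $Ph$ is within $6r$ of a constant $h_0$ on the anchor simplex. Then $-Ph^\circ(z_c,\cdot)\le12r$ and $Ph^\circ(z,\cdot)\le Ph(z,\cdot)-h_0+48dr$. Consequently

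$$
P|h^\circ(z,\cdot)|\le Ph(z,\cdot)-h_0+240dr.\tag{8}
$$

The same argument applies to convex functions of $y\in\mathcal Y'$.

We have $|f-\bar\rho|\le6r$ on $\mathcal Z(6r)\times\mathcal Y(6r)$. Take $z\in\mathcal Z'$ and $y\in\mathcal Y(r)\subset\mathcal Y'$. Omitting the argument $\bar v(x)$, write

$$
G(z,y)-I=\Big[G(z,y)-\sum_i\alpha_i(z)G(z_i,y)\Big]
+\sum_i\alpha_i(z)\Big[G(z_i,y)-\sum_j\beta_j(y)G(z_i,y_j)\Big].
$$

By (8) with $h=G(\cdot,y)$ and $h_0=\bar\rho$, the first bracket has mean absolute value at most $f(z,y)-\bar\rho+240dr$. By (8) with $h=-G(z_i,\cdot)$ and $h_0=-\bar\rho$, each remaining bracket has mean absolute value at most $\bar\rho-f(z_i,y)+240dr\le241dr$. Finally, $\sum_i|\alpha_i(z)|\le8d$ and $240d+1928d^2\le2048d^2$. The second claim is symmetric. ■

*Lemma 5:* Fix $v\in\mathcal V$ and any anchors. Let $P_m$ be the empirical law of $m$ independent draws from $P$. Each of the following holds with probability at least $1-\delta_1$.

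(a) $\sup_{z,y}|(P_m-P)G(z,y,v)|\le LV_{\max}\sqrt{\ln(2/\delta_1)/(2m)}$.

(b) Put $R_w(x)=G(w,v(x))-I(w,x)$, and let $\theta\in(0,1]$ and $\sigma\in(0,B]$. Then

$$
|(P_m-P)R_w|\le\theta P|R_w|+\sigma\quad\text{for all }w\in\mathcal Z'\times\mathcal Y',\tag{9}
$$

provided $m\ge C_1d^2B\,[d\ln(2dB/\sigma)+\ln(1/\delta_1)]/(\theta\sigma)$, where $C_1$ is universal.

*Proof:* (a) Integration by parts bounds the left side by $L\int_0^{V_{\max}}|(P_m-P)(v>u)|\,du$. By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [24], the supremum of the integrand exceeds $t$ with probability at most $2e^{-2mt^2}$.

(b) We have $|R_w|\le M_1:=65d^2B$, so the variance of $R_w$ is at most $M_1P|R_w|$. For fixed $w$, Bernstein's inequality gives, with probability at least $1-2e^{-u}$,

$$
|(P_m-P)R_w|\le\sqrt{\frac{2M_1P|R_w|\,u}{m}}+\frac{4M_1u}{3m}
\le\theta P|R_w|+\frac{2M_1u}{\theta m}.
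$$

If all barycentric coordinates of $w$ change by at most $t$, then $G$ changes by at most $dBt$, by Assumption 1 (ii), and $I$ changes by at most $16d^2Bt$. Take a net of $\mathcal Z'\times\mathcal Y'$ with mesh $t=\sigma/(102d^2B)$ and at most $(1+16/t)^{d+2}$ points. A union bound gives (9) on the net with $\sigma/2$ in place of $\sigma$. Moving to a net point changes $R_w$ by at most $\sigma/6$, which costs at most a further $\sigma/2$ in (9). ■

*Proof of Theorem 2:* We count the blocks, define a good event, and analyze an epoch on that event.

*Resources.* Every epoch has $\zeta\le\Delta\le V_{\max}$ and $\zeta/4\le\zeta'\le\Delta$. Also $H\le B/\zeta$. There are thus $O(\iota)$ epochs, and Step 3 has $K=O(H\iota)$ and $J=O(d^2\iota)$. With Lemma 3, the total number of blocks is $N_b=O(d^5H\iota^3)$, independently of $C$.

Since $LH\le B/C_{\max}$, the quotas of Steps 1 and 3 of an epoch, together with $n_0(\Delta,\zeta')$, sum to

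$$
O\Big(d^7B^2H^2\iota^3\Big[\frac1{\Delta^2}+\frac{\Delta}{C_{\max}\zeta'^2}\Big]\Big).
$$

In the last epoch the bracket equals $2/\Delta_*^2$. In the earlier epochs it equals $\Delta^{-2}+16/(C_{\max}\Delta)$. These terms sum geometrically to $O(\Delta_*^{-2})$, because $\Delta_*\le C_{\max}$. For large $C'$, this proves the quota bound and shows that $n\ge n_0(\Delta_*,\zeta)$.

An inner loop stores $O(d^3\iota)$ cuts and centers, each with $O(d)$ entries. Everything else takes $O(d^2)$ numbers per pair.

*The good event.* Put $\delta_0=\delta/(2|\mathbb K|N_b)$, so that $\ln(1/\delta_0)=O(\iota)$. In each epoch set $\theta=\eta/(32800d^2r)$. For every epoch and pair we require the following.

1. Each block of Step 1 satisfies the hypothesis of Lemma 3.
2. For $v=v^*$ and for $v=\bar v$, we have $\sup_{z,y}|(\hat P-P)G(z,y,v)|\le\Delta/(4H)$.
3. Each empirical law $P^l$ in iteration $k$ of Step 3 satisfies (9) with $v=v_k$ and $\sigma=\eta/8$.
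4. For each $k<K$, the law $\hat P$ satisfies (9) with $v=v_k$ and $\sigma=\eta/8$.

In items 1–3, the functions involved are determined by earlier blocks. By Lemmas 1 and 5, each of these requirements fails with probability at most $\delta_0$ when $C$ is large.

In item 4, $v_k$ depends on $\hat P$. Condition on the successors in all slots except those of this pair in this Step 2. This fixes $\bar v$ and the anchors, and by Lemma 1 it leaves the law of $\hat P$ unchanged. The iterate $v_k$ now depends on $\hat P$ only through the table $A$. Since $|A_{ij}|\le2B$, the number of possible tables is at most

$$
N_A=(1+1024d^2B/\eta)^{d^2},\qquad \ln N_A=O(d^2\iota).
$$

Apply Lemma 5 (b), with $\delta_1=\delta_0/N_A$, to the iterate produced by each possible table. This requires $O(d^6Br\iota/\eta^2)$ samples, which $n'\ge dm_2$ provides. So each requirement in item 4 also fails with probability at most $\delta_0$.

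There are at most $2|\mathbb K|N_b$ requirements. All of them hold with probability at least $1-\delta$, and we assume this from now on.

*One epoch.* Suppose $\|\bar Q-Q^*\|\le\Delta$, and let $\hat Q$ be the plug-in estimate from Step 2 of this epoch. By (4) and item 2,

$$
\|\hat Q-Q^*\|\le\Delta/4,\qquad\|\bar Q-\hat Q\|\le5\Delta/4.\tag{10}
$$

We claim that whenever $\|v_k-\bar v\|\le3\Delta$, the inner loop of iteration $k$ returns $\hat a$ with

$$
|\hat a-\rho_{\hat P}(v_k)|\le\eta.\tag{11}
$$

Let $\hat f(z,y)=\hat PG(z,y,v_k)$, with saddle value $\hat\rho$ and saddle point $(\hat z,\hat y)$ on $\mathcal Z\times\mathcal Y$. Since $L\|v_k-\bar v\|\le r/4$, item 2 gives $\sup|\hat f-f|\le r/2$. Hence $|\hat\rho-\bar\rho|\le r/2$, and by Lemma 3,

$$
\hat z\in\mathcal Z(r)\subset\mathcal Z',\qquad\hat y\in\mathcal Y(r)\subset\mathcal Y'.
$$

On $\mathcal Z'\times\mathcal Y'$, rounding changes the last sum in (5) by at most $\eta/8$. Apart from this error, $F_l(w)-\hat f(w)=(P^l-\hat P)R_w$. Items 3 and 4 therefore give

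$$
|F_l(w)-\hat f(w)|\le2\theta P|R_w|+3\eta/8.
$$

For $z\in\mathcal Z'$, Lemma 4 gives

$$
P|R_{(z,\hat y)}|\le\frac r4+f(z,\hat y)-\bar\rho+2048d^2r
\le\hat f(z,\hat y)-\hat\rho+2050d^2r.
$$

Now $\hat f(z,\hat y)\ge\hat\rho$, $\theta\le1/2$ and $4100\,\theta d^2r=\eta/8$. Combining the two bounds,

$$
F_l(z,\hat y)\ge\hat\rho+(1-2\theta)\big(\hat f(z,\hat y)-\hat\rho\big)-\eta/2\ge\hat\rho-\eta/2.
$$

Symmetrically, $F_l(\hat z,y)\le\hat\rho+\eta/2$ for all $y\in\mathcal Y'$.

The bi-affine part of (5) is bounded by $192d^2B$ on $\mathcal Z'\times\mathcal Y'$, so $|b_l-a_l|\le2B+384d^2B\le M$. We may thus apply (6) at $(\hat z,\hat y)$, which proves (11).

By contraction and induction on $k$,

$$
\|Q_k-\hat Q\|\le\tfrac54\gamma^k\Delta+H\eta=\tfrac54\gamma^k\Delta+\zeta'/2.
$$

Indeed, this bound and (10) give $\|v_k-\bar v\|\le3\Delta$, so (11) applies and yields the bound for $k+1$. By the choice of $K$, we obtain $\|Q_K-\hat Q\|\le\zeta'$.

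The condition $\|\bar Q-Q^*\|\le\Delta$ holds at the start. An epoch with $\zeta'=\Delta/4$ ends with error at most $\Delta/2$, by (10). The condition therefore holds in every epoch, and the last epoch gives $\|Q-\hat Q_n\|\le\zeta$. ■

*Proof of Theorem 1:* (a) Let $\omega'=\omega/10$. Run Algorithm 1 with accuracy $\zeta=\omega'\varepsilon$, confidence $\omega'\delta/2$ and $n=\lceil\max\{N_0,n_1\}\rceil$, where

$$
n_1=\frac{\gamma^2L^2V_{\max}^2H^2}{2(1-\omega')^2\varepsilon^2}\ln\frac{2|\mathbb K|}{(1-\omega')\delta}.
$$

By (4) and Lemma 5 (a), $\|\hat Q_n-Q^*\|\le(1-\omega')\varepsilon$ except with probability $(1-\omega')\delta$. By Theorem 2, $\|Q-\hat Q_n\|\le\omega'\varepsilon$ except with probability $\omega'\delta/2$.

Apply Lemma 1 to every block, with $\omega'$ and $\delta_0=\omega'\delta/(4|\mathbb K|N_b)$. Except with probability $\omega'\delta/4$, the total duration is at most

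$$
\mu^{-1}\big[(1+\omega')n_1+O(N_0+\tau N_b\iota/\omega)\big].
$$

The three failure probabilities sum to at most $\delta$. Finally, $\iota=O(\Lambda)$ and

$$
(1+\omega')n_1\le\frac{(1+\omega')(1+3\omega')}{(1-\omega')^2}\,n_*\le(1+\omega)n_*.
$$

(b) Only the bound on the plug-in error changes. For CVaR, deviation bounds of the following order are known [25]. Put $\pi_u=P_\kappa(v^*>u)$ and $\hat\pi_u=\hat P_\kappa(v^*>u)$. By concavity, the slope of $g\in\mathfrak G$ between $\pi_u$ and $\hat\pi_u$ is at most $\min\{L,1/\pi_u\}$. Hence

$$
|\rho_{\hat P_\kappa}(v^*)-\rho_{P_\kappa}(v^*)|\le D:=\int_0^{V_{\max}}\min\{L,1/\pi_u\}\,|\hat\pi_u-\pi_u|\,du.
$$

For $k\ge2$, Bernstein's inequality gives $(\mathbb E|\hat\pi_u-\pi_u|^k)^{1/k}=O(\sqrt{\pi_uk/n}+k/n)$. Since $\min\{L,1/\pi\}\sqrt\pi\le\sqrt L$, Minkowski's inequality yields

$$
(\mathbb ED^k)^{1/k}=O\big(V_{\max}(\sqrt{Lk/n}+Lk/n)\big).
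$$

Take $k=2+\ln(2|\mathbb K|/\delta)$. By Markov's inequality, $D\le e(\mathbb ED^k)^{1/k}$ at every pair, except with probability $\delta/2$. By (4), the argument of part (a) now works with $n_1=O(LV_{\max}^2H^2k/\varepsilon^2)$. ■

The leading term in Theorem 1 does not involve $d$, $B$ or $\tau$. Choosing $\omega=(\varepsilon/C_{\max})^{2/7}$ gives $T=n_*/\mu$ plus a remainder of order $\varepsilon^{-12/7}$, up to logarithms, when the other parameters are fixed.

## IV. Examples

The first three examples below are those of [1]. All four are normalized, monotone and translation equivariant, and all allow $B=2LV_{\max}$. The first term of $E$ is then of order $d^7L^2H^4(C_{\max}/\omega\varepsilon)^{4/3}\Lambda^3$. So the dependence on the horizon is $H^4$, up to logarithms, for every $\varepsilon\le C_{\max}$.

For an *optimized certainty equivalent*, take $\mathcal Z=[0,V_{\max}]$ and

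$$
G(z,u)=z+\ell(u-z),
$$

where $\ell$ is convex and nondecreasing, $\ell(0)=0$ and $\ell(t)\ge t$. Only the values on $[-V_{\max},V_{\max}]$ matter, so we may extend $\ell$ linearly outside this interval and let $L$ be its Lipschitz constant. Here $d=2$. The dual formula of [4] reads $\rho(U)=\sup\{\mathbb E[\xi U]-\mathbb E\ell^*(\xi):\mathbb E\xi=1\}$, and $\ell^*$ is infinite outside $[0,L]$. Decreasing rearrangement of $\xi$ gives (2) with $g(\pi)=\int_0^\pi\xi^{\downarrow}$. Both parts of Theorem 1 thus apply. CVaR with tail probability $1/L$ is the case $\ell(t)=Lt_+$.

For *absolute semi-deviation* with weight $\nu\in[0,1]$, take $\mathcal Z=[0,V_{\max}]$, $\mathcal Y=[0,1]$ and

$$
G(z,y,u)=u+\nu(u-z)_++\nu y(z-u).
$$

Assumption 1 (i)–(iii) holds with $L=2$ and $d=2$.

For a *functionally coherent* risk measure, fix tail probabilities $b_1,\dots,b_m\in(0,1]$ and a compact convex set $\mathcal Y$ of mixing weights. Take $\mathcal Z=[0,V_{\max}]^m$ and

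$$
G(z,y,u)=\sum_{i=1}^my_i\big(z_i+b_i^{-1}(u-z_i)_+\big).
$$

Then $L=1/\min_ib_i$ and $d\le2m$, and (2) holds with $g(\pi)=\sum_iy_i\min\{1,\pi/b_i\}$. The number of levels affects only the remainder and the memory.

Finally, let $L\ge2$ and $b\in[1/L,1)$. Take $\mathcal Z=\mathcal Y=[0,V_{\max}]$ and

$$
G_b(z,y,u)=L\big[bz+(u-z)_+-(b-1/L)y-(u-y)_+\big].\tag{12}
$$

This function is convex-concave and $L$-Lipschitz in $u$. Since $\min_z\{bz+\mathbb E(U-z)_+\}=\int_0^{V_{\max}}\min\{b,\mathbb P(U>u)\}\,du$, we get

$$
\rho(U)=\int_0^{V_{\max}}g_b(\mathbb P(U>u))\,du,\qquad
g_b(\pi)=L\big(\min\{b,\pi\}-\min\{b-1/L,\pi\}\big).
$$

This is *range value-at-risk* [26], the average of the quantiles with tail probabilities between $b-1/L$ and $b$. For $b=1/L$ it is CVaR. For larger $b$ it is not convex, but it is still covered by Theorem 1 (a).

## V. Optimality of the Rate

We now compare Theorem 1 with estimators that have unlimited memory. The hard instance is a self-loop construction of the kind used in [27], [14]. Let $\Phi$ be the standard normal distribution function.

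*Theorem 3: (Lower Bound)* Fix $\gamma$, $C_{\max}$, $|\mathbb K|\ge2$, $\mu\le1/|\mathbb K|$, $\delta\in(0,1/2]$ and the loss (12). Define $x>0$ by $(2\Phi(x)-1)^{|\mathbb K|-1}=1-\delta$. Suppose that, for each $\varepsilon$, an estimator using $T(\varepsilon)$ observations has error at most $\varepsilon$ with probability at least $1-\delta$ on every instance with these parameters and $\tau=1$. Then

$$
\liminf_{\varepsilon\to0}\varepsilon^2T(\varepsilon)\ge
\frac{b(1-b)\,\gamma^2L^2V_{\max}^2\,x^2}{\mu(1-\gamma)^2}.
$$

*Proof:* Use one action per state. State $0$ is absorbing and has zero cost. Each state $i=1,\dots,|\mathbb K|-1$ has cost $C_{\max}$, returns to itself with probability $\pi_i\in(b-1/L,b)$, and otherwise moves to $0$. Then

$$
Q^*(i)=\psi(\pi_i),\qquad\psi(\pi)=\frac{C_{\max}}{1-\gamma+\gamma L(b-\pi)}.
$$

Draw the observed states independently, giving probability $\mu$ to each $i\ge1$ and the remaining probability to state $0$. At $\pi_i\equiv\pi$, the Fisher information of one observation is $\mu/(\pi(1-\pi))$ times the identity. Put $s^2=\psi'(\pi)^2\pi(1-\pi)/\mu$.

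We use the local asymptotic minimax theorem [28, Theorem 8.11]. It applies to a model that is differentiable in quadratic mean, with nonsingular information $\mathcal I$, and to a parameter with derivative $\dot\psi$. For every bowl-shaped loss, it bounds the limiting local maximal risk of any estimator, at scale $\sqrt T$, from below by the expected loss under $N(0,\dot\psi\mathcal I^{-1}\dot\psi^\top)$. With the loss $1\{\|\cdot\|>a\}$, it gives, for any estimators $Q_T$,

$$
\liminf_{T\to\infty}\ \sup_{(\pi_i)}\ \mathbb P\big(\sqrt T\,\|Q_T-Q^*\|>a\big)\ge1-(2\Phi(a/s)-1)^{|\mathbb K|-1}.
$$

For $0<a<sx$, the right side exceeds $\delta$. If $\varepsilon^2T(\varepsilon)\le a^2$ along a sequence $\varepsilon\to0$, the given estimators contradict this bound at $T=\lfloor a^2/\varepsilon^2\rfloor$. Hence $\liminf\varepsilon^2T(\varepsilon)\ge s^2x^2$. Now let $\pi\uparrow b$, so that $\psi'(\pi)\to\gamma LV_{\max}H$. ■

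As $|\mathbb K|/\delta\to\infty$, we have $x^2=(2+o(1))\ln(2|\mathbb K|/\delta)$. With $b=1/2$, the ratio of the lower bound to the leading term of Theorem 1 (a) therefore tends to one.

With $b=1/L$ we have $b(1-b)L^2=L-1$, so Theorem 1 (b) is optimal for CVaR up to a universal constant when $\gamma\ge1/2$. A CVaR lower bound that is quadratic in $L$, with a weaker dependence on the horizon, is announced in [15]. By Theorem 1 (b), such a bound for Q-values cannot hold for all $L$ at fixed $\gamma$ and arbitrarily small $\varepsilon$.

Theorem 2 also gives optimality for each individual risk measure.

*Corollary 1: (Efficiency)* Fix the costs, the supports of the transition laws, and any $G$ satisfying Assumption 1 (i)–(iii). Visit the pairs cyclically, and run Algorithm 1 with $\zeta=C_{\max}n^{-2/3}$ and $\delta=1/n$. It uses $(1+o(1))n$ observations per pair, and $\sqrt n\,(Q-\hat Q_n)\to0$ in probability for every kernel. For Lebesgue-almost every kernel with these supports, $\sqrt n\,(Q-Q^*)$ converges in law to the centered Gaussian distribution with the Cramér–Rao covariance.

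*Proof:* Here $N_0$ is of order $n^{8/9}\ln^3n$, so the first two claims follow from Theorem 2. Inequality (4) holds for any two kernels, and $|\rho_P(v)-\rho_{P'}(v)|\le B\|P-P'\|_1$. Thus $Q^*$ is a Lipschitz function of the kernel, and by Rademacher's theorem it is differentiable almost everywhere. The empirical kernel is asymptotically normal with the inverse Fisher information as covariance. The delta method and Slutsky's lemma complete the proof. ■

## VI. Conclusion

For every minimax risk measure satisfying Assumption 1, an asynchronous algorithm without a transition table reproduces the plug-in Q-values up to a higher-order error. This replaces the rate of [1] by one whose order and leading constant are asymptotically optimal over the class. It also removes the smoothness and discount restrictions.

The results concern Q-values and the anchored algorithm. They do not bound the error of the original RaQL recursion, and we have not tested the method numerically. We have not optimized the factor $d^7$ or the exponent $4/3$ in the remainder. It remains open whether a simple stochastic gradient recursion can attain the same leading term.
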